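# Sparse Representation of $t$-wise Independent Sources: Hiding Dirac Combs among Spikes and Walsh Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much independence of the sources is needed for sparse recovery when the $n\times 2n$ mixing matrix consists of spikes and Walsh functions. Fix $t\ge2$ and a small $\varepsilon>0$, and let $n$ be a large power of four. We construct an exactly $t$-wise independent activity pattern, with each source active with probability $p=n^{-1/(t+1)+\varepsilon}$, which always contains $2\sqrt n$ linearly dependent columns. If the amplitudes are independent and have densities, no method can recover such sources. For even $t$, dependencies of this size have vanishing probability when $p=o(n^{-1/t})$.

Next, we let the Walsh sources be arbitrary and possibly dependent on the spikes. Suppose that the spikes have random signs and $t$-wise independent activity, where $t\ge4$ is even and $n^{-o(1)}\le p\le 1/(32\ln n)$. Then the number of active Walsh sources that the $l^1$-norm solution is guaranteed to tolerate is $n^{(t-2)/(2t-2)+o(1)}$, and no method has a better exponent. Both lower bounds follow from a general theorem that hides a random set inside an exactly $t$-wise independent set.

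## 1 Introduction

Recovery conditions based on coherence, such as those of Donoho and Elad [2], allow only $O(\sqrt n)$ active sources for an $n\times 2n$ mixing matrix. The Dirac comb [3] shows that this limit can be attained. Li, Cichocki, Amari, Shishkin, Cao and Gu [1] obtained more useful conditions for blind source separation by asking only for recovery with high probability, with a randomly selected mixing matrix. They also stressed that sparse representation does not require independent sources. In their EEG example, near independence of components was assessed through second and fourth order correlations.

Later work removed the randomness of the matrix. For a fixed pair of maximally incoherent bases, $n/\mathrm{polylog}(n)$ active sources can be recovered if their positions and signs are fully random [4, 5]. A small constant fraction of the columns, chosen at random, is linearly independent with high probability [6]. The positions in one part of the matrix may even be fixed in advance [5, 7].

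This paper asks whether the two extensions can be combined. Does a nearly linear guarantee hold for a fixed incoherent matrix when the sources are independent only up to some finite order? We show that it fails at every fixed order, for one of the standard matrices.

Let $E=\mathbb F_2^d$ and $n=2^d$. We consider the model

$$\mathbf x=\mathbf A\mathbf s=\mathbf u+\mathbf H\mathbf v,\qquad \mathbf A=[\mathbf I,\mathbf H],\qquad H_{ab}=n^{-1/2}(-1)^{a\cdot b}\quad(a,b\in E),\tag{1}$$

where $\mathbf s=(\mathbf u,\mathbf v)$ lists the spike sources and the Walsh sources. As in [1], $(P_0)$ and $(P_1)$ are the problems of minimizing the $l^0$ norm and the $l^1$ norm over all solutions of (1).

A random subset $S$ of a finite set is **$(t,p)$-independent** if $P(I\subset S)=p^{|I|}$ whenever $|I|\le t$. Sources have **random amplitudes** if, given the active set, their nonzero values are independent and have symmetric densities.

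**Assumption 1:** 1. The integer $t\ge2$ is fixed, and $C$ denotes constants depending only on $t$. 2. In model (1), $1/n\le p\le1/2$.

Our obstructions are cosets of subspaces, which were also used in [8] against randomly sampled Walsh matrices. The difficulty here is to insert a coset without changing any marginal of order $t$. Alon and Nussboim [9] inserted subgraphs on fewer than $\sqrt N$ vertices into $t$-wise independent graphs on $N$ vertices. A distribution whose low-degree statistics are already almost correct can be repaired to an exactly $t$-wise independent one [10, 11], and planted distributions were perturbed in [12] to reduce their low-degree statistics further. A Dirac comb, however, moves a fourth order statistic by about $p^{-2}$ standard deviations. We cancel such large deviations by solving a nonlinear equation for the cumulants of the other sources.

Section 2 states the recoverability results. Section 3 introduces a norm for cumulants, and Section 4 proves the hiding theorem. Section 5 applies it to model (1). Section 6 lists what remains open.

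## 2 Recoverability under limited independence

For an integer $l\ge1$, which will count Walsh functions, put

$$\Lambda=l^{\,t-1}\,p^{t/2}\,n^{1-t/2}.\tag{2}$$

We begin with a positive result. It is a simple moment estimate, and it serves as the benchmark for our construction.

**Theorem 1** *Let $t$ be even and let the set $S\subset E$ of active spikes be $(t,p)$-independent.*

*1. With probability at least $1-C\Lambda$, the spikes in $S$ together with any $l$ Walsh functions are linearly independent.*

*2. Suppose also that $l\le\sqrt n/4$ and that, given $S$, the signs of $\mathbf u$ are independent and uniform. With probability at least*
$$1-C\Lambda-C(np)^{-t/2}-2ne^{-1/(16p)},$$
*the vector $(\mathbf u,\mathbf v)$ is the unique solution of $(P_1)$ simultaneously for all $\mathbf v$ with $\|\mathbf v\|_0\le l$.*

*Proof.* Let $\mathbf D=\mathrm{diag}(1_S)$ and $\mathbf G=\mathbf H(\mathbf D-p\mathbf I)\mathbf H$. Then $G_{bb'}=\phi(b+b')$, where
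$$\phi(b)=\frac1n\sum_a(1_S(a)-p)(-1)^{a\cdot b}.$$
In the expansion of $\mathbb E\phi(b)^t$, only terms in which every index is repeated survive. Thus $\mathbb E\phi(b)^t\le Cn^{-t}\sum_{j\le t/2}(np)^j\le C(p/n)^{t/2}$.

By Hölder's inequality, a sum of $l$ of the numbers $|\phi(b)|$ is at most $(l^{t-1}\sum_b\phi(b)^t)^{1/t}$. By Markov's inequality, with probability at least $1-C\Lambda$,

$$\|\mathbf G\mathbf h\|_\infty\le\|\mathbf h\|_\infty/16\quad\text{whenever }\|\mathbf h\|_0\le l.\tag{3}$$

Assume (3). If such an $\mathbf h$ has $\mathbf{Hh}$ supported on $S$, then $\mathbf{Gh}=(1-p)\mathbf h$, so $\mathbf h=0$. This proves part 1.

Let $\boldsymbol\sigma=\mathrm{sign}(\mathbf u)$. The moment bound for $\phi(0)$ gives $|S|\le2np$ outside an event of probability $C(np)^{-t/2}$. Hoeffding's inequality then gives $\|\mathbf H\boldsymbol\sigma\|_\infty\le1/2$ outside a further event of probability $2ne^{-1/(16p)}$.

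Let $W$ be the support of $\mathbf v$. By (3) there is an $\mathbf h$ supported on $W$ such that
$$(1-p)\mathbf h-\mathbf{Gh}=\mathrm{sign}(\mathbf v)-\mathbf H\boldsymbol\sigma\quad\text{on }W,$$
and $\|\mathbf h\|_\infty\le\frac{3/2}{7/16}<4$. Put $\mathbf y=\boldsymbol\sigma+(\mathbf I-\mathbf D)\mathbf{Hh}$. Then $\mathbf y=\boldsymbol\sigma$ on $S$, and $|y_a|<4l/\sqrt n\le1$ off $S$. Also $\mathbf{Hy}=\mathbf H\boldsymbol\sigma+(1-p)\mathbf h-\mathbf{Gh}$ equals $\mathrm{sign}(\mathbf v)$ on $W$ and has modulus at most $3/4$ off $W$.

So the active columns are independent, and $\mathbf A^T\mathbf y$ equals $\mathrm{sign}(\mathbf s)$ on the support and has modulus below one elsewhere. This is the uniqueness criterion of Fuchs [13]. ∎

For a subspace $V\subset E$ of index $l$, a **comb** consists of the $n/l$ spikes in a coset $a_0+V$ and the $l$ Walsh functions in a coset $b_0+V^\perp$. A comb is linearly dependent, because $\mathbf H$ maps the vector $(-1)^{a_0\cdot b}1_{b_0+V^\perp}(b)$ to a vector supported on $a_0+V$. Our main result is proved in Section 5.

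**Theorem 2** *Fix $\delta>0$ and let $n\ge n_0(t,\delta)$. Suppose that $l\le\sqrt n$ is a power of two and that $\Lambda\sqrt p\ge n^\delta$.*

*1. There is a $(t,p)$-independent set of spikes which, with probability one, contains a coset of a subspace of index $l$.*

*2. If $l=\sqrt n$, there is a $(t,p)$-independent subset of all $2n$ columns which, with probability one, contains a comb of size $2\sqrt n$.*

**Lemma 1** *If the active columns are linearly dependent, then $\mathbf s$ is neither a solution of $(P_0)$ nor the unique solution of $(P_1)$. With random amplitudes, any measurable estimator returns $\mathbf s$ with probability zero, even if it is told the active set.*

*Proof.* Let $\mathbf h\ne0$ be a null vector supported on the active set. On the line $\mathbf s+\mathbb R\mathbf h$, some point has smaller support than $\mathbf s$, and the $l^1$ norm is affine near $\mathbf s$. This proves the first claim. An estimator is correct at no more than one point of each such line, so Fubini's theorem proves the second. ∎

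Substitution in (2) now gives the thresholds stated in the abstract.

**Corollary 1** *Fix $\varepsilon>0$ and let $n\to\infty$.*

*1. Let $n$ be a power of four. If $p\ge n^{-1/(t+1)+\varepsilon}$, there are sources with random amplitudes and a $(t,p)$-independent active set that no estimator recovers with positive probability. If $t$ is even and $p=o(n^{-1/t})$, every $(t,p)$-independent active set contains a dependent subset of size $O(\sqrt n)$ only with probability $o(1)$.*

*2. Let $t\ge4$ be even, let $n^{-o(1)}\le p\le1/(32\ln n)$, and put $\theta=(t-2)/(2t-2)$. For every $(t,p)$-independent set of spikes with random signs, with probability $1-o(1)$, $(P_1)$ succeeds for all $\mathbf v$ with $\|\mathbf v\|_0\le n^{\theta-\varepsilon}$. For some such set of spikes, at most $n^{\theta+\varepsilon}$ Walsh sources, with positions depending on the spikes, make every estimator fail almost surely under random amplitudes.*

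**Remarks 1:** 1. Theorem 3 of [1] is not contradicted, since its matrix is drawn at random. Corollary 1 limits its extension to a given matrix and dependent sources. For example, exact independence up to fourth order permits certain failure with about $n^{4/5+\varepsilon}$ active sources.

2. The failure of $(P_1)$ in part 1 persists for matrices in general position, as assumed in [1]. The null vector $\mathbf h$ of the comb has $2\sqrt n$ entries equal to $\pm1$. Hence $\langle\mathrm{sign}(\mathbf s),\mathbf h\rangle\ne0$ with probability $1-O(n^{-1/4})$, and then one of $\pm\mathbf h$ is a direction of strict descent for the $l^1$ norm. There are finitely many sign patterns, and the null space varies continuously near $\mathbf A$. So the same failure bound holds for all matrices in a neighborhood of $\mathbf A$.

## 3 A norm for cumulants

Let $\Omega$ be a finite set, and let $\lambda$ be $p$ times counting measure on $\Omega$. A *kernel of order $j$* is a function $K:\Omega^j\to\mathbb R$. For nonempty sets $P,Q$ with $P\cup Q=\{1,\dots,j\}$, let $\|K\|_{P,Q}$ be the least constant such that

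$$\Big|\int K(i)f(i_P)g(i_Q)\,d\lambda^j(i)\Big|\le\|K\|_{P,Q}\,\|f\|_{L^2(\lambda^P)}\|g\|_{L^2(\lambda^Q)}\tag{4}$$

for all $f,g$. Put $\|K\|=\max_{P,Q}\|K\|_{P,Q}$.

The sets $P$ and $Q$ may overlap. Fixing the $k=|P\cap Q|$ common variables leaves a matrix, called a *slice*, with row variables $P\setminus Q$ and column variables $Q\setminus P$. The form in (4) is block diagonal with these blocks, so

$$\|K\|_{P,Q}=p^{(j-k)/2}\max\|\text{slice}\|_{\rm op}.\tag{5}$$

In particular, $\max|K|\le\|K\|$.

Let $K^\circ$ be $K$ set to zero on tuples with a repeated entry. Multiplication by $1[i_\alpha=i_\beta]$ does not increase (4). Indeed, this factor is the average of $\epsilon(i_\alpha)\epsilon(i_\beta)$ over random sign functions $\epsilon$, and each sign can be absorbed into $f$ or $g$. Therefore

$$\|K^\circ\|_{P,Q}\le2^{\binom j2}\|K\|_{P,Q}.\tag{6}$$

A *network* has finitely many variables in $\Omega$, called *wires*, each either external or internal. It has $h\ge1$ *nodes* $K_1,\dots,K_h$, each a kernel evaluated at distinct wires. We require that:

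- every external wire meets at least one node, and every internal wire meets at least two;
- every node meets an external wire;
- the nodes are connected through shared wires.

The *value* of the network is the kernel $Z=\int\prod_vK_v$, where the internal wires are integrated against $\lambda$.

**Lemma 2** *The value of a network satisfies $\|Z\|\le\prod_v\|K_v\|$.*

The idea of ordering the nodes so that they compose as operators is taken from Mingo and Speicher [14].

*Proof.* Take $f,g$ as in (4) for $Z$. Let $\mathcal P$ and $\mathcal Q$ be the sets of nodes that share a wire with $f$ and with $g$, respectively. Both are nonempty, and together they contain every node. Number the nodes in nondecreasing order of $\mathrm{dist}(v,\mathcal P)-\mathrm{dist}(v,\mathcal Q)$. Regard $f$ as node $0$ and $g$ as node $h+1$.

A node outside $\mathcal Q$ lies in $\mathcal P$ and has a neighbor closer to $\mathcal Q$, which comes later. Symmetrically, a node outside $\mathcal P$ has an earlier neighbor. For $1\le v\le h$, let $P_v$ and $Q_v$ be the sets of wires of $v$ that meet an earlier node and a later node, respectively. We have shown that both are nonempty. They cover the wires of $v$, because every wire now meets at least two nodes.

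Let $f_v$ be the product $fK_1\cdots K_v$, integrated over the wires that meet no node after $v$. Then $f_0=f$ and
$$f_v=\int K_vf_{v-1}\,d\lambda^{P_v\setminus Q_v}.$$
Apply (4) with the wires not meeting $v$ held fixed, and then integrate the squared bound over those wires. This gives $\|f_v\|_2\le\|K_v\|\,\|f_{v-1}\|_2$. Finally, $\int Zfg=\langle f_h,g\rangle$. ∎

## 4 Hiding a random set among $t$-wise independent sources

Let $T$ be a random subset of $\Omega$, where $|\Omega|=m$, and let $\xi_i=1[i\in T]$. Write $\kappa_j(i_1,\dots,i_j)$ for the joint cumulant of $\xi_{i_1},\dots,\xi_{i_j}$, and put

$$\bar\kappa_j=p^{-j}\kappa_j^\circ,\qquad\eta=\max_{1\le j\le t}\|\bar\kappa_j\|.$$

**Theorem 3** *Fix $\delta>0$. If $m\ge m_0(t,\delta)$, $1/m\le p\le1/2$ and $\eta\le m^{-\delta}$, then there is a random set $S'$, independent of $T$, such that $T\cup S'$ is exactly $(t,p)$-independent.*

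The unknown in the construction is a list $K=(K_1,\dots,K_t)$. Each $K_j$ is a symmetric kernel of order $j$ with $K_j=K_j^\circ$, and $\|K\|=\max_j\|K_j\|$.

**Algorithm outline 1:**

*Step 1.* Independently of $T$, draw independent Bernoulli$(p)$ variables $e_i$, $i\in\Omega$. Put
$$w_i=\frac{e_i+p}2,\qquad z_i=\frac{e_i-p}{p(1-p)}.$$

*Step 2.* Form tentative probabilities $\pi_i=w_i+F_i$, where
$$F_i=\sum_{j=1}^t\frac{2^{j-1}p^j}{j!}\sum_{i_2,\dots,i_j}K_j(i,i_2,\dots,i_j)\,z_{i_2}\cdots z_{i_j}.$$
Here $K$ is deterministic. It is chosen so that the variables $U_i=\xi_i+(1-\xi_i)\pi_i$ satisfy
$$\mathbb E\prod_{i\in I}U_i=p^{|I|}\quad\text{for all }|I|\le t.\tag{7}$$

*Step 3.* Put $i$ in $S'$ with probability $\pi_i$, after a truncation and a small correction that restores the moments. End

**Lemma 3** *If $\eta$ is below a constant depending only on $t$, then (7) has a solution with $\|K\|\le C\eta$.*

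*Proof.* On tuples of distinct indices, define
$$\Phi_j(K)=p^{-j}\,\mathrm{cum}(U_{i_1},\dots,U_{i_j})-1[j=1],$$
and set $\Phi_j(K)=0$ on other tuples. Equation (7) is equivalent to $\Phi(K)=0$.

Expand each argument as $U_i=w_i+F_i+\xi_i-\xi_iw_i-\xi_iF_i$, and expand each $F_i$ into monomials. We obtain cumulants of $j$ products, which we call *rows*. By the Leonov–Shiryaev formula [15], such a cumulant is a sum over those partitions of all the factors whose blocks connect the rows. Each partition contributes the product of the cumulants of its blocks. By independence, only two kinds of block can contribute.

- A block of $s$ factors $\xi$ contributes $p^s\bar\kappa_s$.
- A block of factors $w$ and $z$ contributes only when all its indices agree. It has at most one $w$, since the row indices are distinct. It has at most one $z$ from each row, since $K_j=K_j^\circ$. It is not a single $z$, since $\mathbb Ez_i=0$. If it has $s$ factors $z$, its cumulant has modulus at most $Cp^{1-s}$, because Bernoulli cumulants are $O(p)$.

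We represent each term by a network. The row indices are the external wires. Each $F$ gives a $K$-node, and each block of the first kind gives a $\bar\kappa$-node. A block of the second kind joins the arguments indexed by its factors $z$ into one wire. This wire is the external wire of its $w$ if it has one, and is internal otherwise. If the term has at least one node, the properties above and the connectedness of the partition give all the requirements for a network.

Next we count powers of $p$. Each node carries one factor $p$ per argument. A wire meeting $s$ nodes carries a scalar weight of modulus at most $Cp^{1-s}$. For an internal wire, or a row of type $w$ or $\xi w$, this follows from the block bound. For the other rows the weight is $1$ and $s\ge1$. So every wire carries a total factor $O(p)$. On internal wires this supplies the measure $\lambda$, and on external wires it cancels $p^{-j}$. Hence every term of $\Phi_j$ with a node equals $cZ^\circ$, where $Z$ is the value of a network and $|c|\le C$. The number of terms is at most $C$.

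The only term without nodes is $p^{-1}\mathbb Ew_i=1$ for $j=1$, and it has been subtracted. In a term whose only node is a $K$-node, one row is $F$, and its factors $z$ are matched with the $j-1$ other rows, all of type $w$. There are $j!$ such terms, and $\mathrm{cov}(w_i,z_i)=1/2$. They therefore sum to $K_j$.

Thus $\Phi(K)=K+R(K)$, where every term of $R$ has a $\bar\kappa$-node or at least two $K$-nodes. Lemma 2, (6) and multilinearity give, for $\eta,\|K\|,\|K'\|\le1$,
$$\|R(K)\|\le C_1(\eta+\|K\|^2),$$
$$\|R(K)-R(K')\|\le C_1(\eta+\|K\|+\|K'\|)\,\|K-K'\|,$$
with $C_1$ depending only on $t$. For small $\eta$, the map $K\mapsto-R(K)$ is a contraction of the ball $\|K\|\le2C_1\eta$. Its fixed point solves (7). ∎

*Proof of Theorem 3.* Take $K$ from Lemma 3, and write $\pi^I=\prod_{i\in I}\pi_i$. It suffices to find $S'$, independent of $T$, such that

$$P(I\subset S')=\mathbb E\pi^I\quad\text{for all }|I|\le t.\tag{8}$$

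Indeed, the indicator of $T\cup S'$ is $\xi_i+(1-\xi_i)1_{S'}(i)$, so by (8) it has the moments in (7).

*Truncation.* Let $q$ be even. Expand $\mathbb E(F_i/p)^q$ over all partitions of the factors $z$. As in Lemma 3, each term is a bounded multiple of the value of a network. This network has $q$ nodes, all meeting the single external wire $i$. So $\mathbb E(F_i/p)^q\le C_{t,q}\,\eta^q$.

Let $\mathcal G$ be the event that $|F_i|\le p/4$ for all $i$. Take $q$ large in terms of $t$ and $\delta$. Markov's inequality and a union bound give $P(\mathcal G^c)\le m^{-5t}$ for large $m$. Put
$$\tilde\pi_i=w_i+F_i1_{\mathcal G}\in[p/4,\,7/8].$$
By the Cauchy–Schwarz inequality and the moment bounds, the errors $\epsilon_I=\mathbb E\pi^I-\mathbb E\tilde\pi^I$ satisfy $|\epsilon_I|\le Cm^{-5t/2}$ for $|I|\le t$.

*Correction.* These errors are small enough for a repair in the spirit of [10]. Given $\tilde\pi$, draw the indicator $y$ of $S'$ from the product of the Bernoulli$(\tilde\pi_i)$ laws, multiplied by the density
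$$1+\sum_{1\le|J|\le t}c_J\prod_{i\in J}\frac{y_i-\tilde\pi_i}{\tilde\pi_i(1-\tilde\pi_i)},\qquad c_J=\sum_{\emptyset\ne I\subset J}\epsilon_I\,(-\tilde\pi)^{J\setminus I}.$$
This function has mean one. It differs from one by at most $m^t2^t(4/p)^t\max|\epsilon_I|\le Cm^{-t/2}$, so it is positive.

Under the resulting law, $\prod_{i\in J}(y_i-\tilde\pi_i)$ has mean $c_J$. Hence $y^I$ has conditional mean
$$\tilde\pi^I+\sum_{\emptyset\ne J\subset I}c_J\,\tilde\pi^{I\setminus J}=\tilde\pi^I+\epsilon_I.$$
Averaging over $\tilde\pi$ gives (8). ∎

**Remark 2:** Theorem 3 also passes the $\sqrt N$ limit of the construction in [9]. Let $\Omega$ be the edge set of the complete graph on $N$ vertices, and let $p=1/2$. Select vertices independently with probability $\alpha\ge N^{-1/2}$, and let $T$ be the clique they span.

The cumulant of $j\le t$ edges vanishes unless they form a connected graph. If that graph has $v\le t+1$ vertices, the cumulant is $O(\alpha^v)$. For a fixed intersection pattern, the edges in $P$ and in $Q$ cover $v_P$ and $v_Q$ vertices, where $v_P+v_Q\ge v+1$. They can be completed to the full tuple in $O(N^{v-v_P})$ and $O(N^{v-v_Q})$ ways. The Cauchy–Schwarz inequality in (4) now gives $\eta\le CN^{-1/2}(\alpha\sqrt N)^{t+1}$. So a $t$-wise independent graph of density $1/2$ can contain a clique of size $N^{1/2+1/(2t+2)-\varepsilon}$ with probability $1-o(1)$.

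## 5 The example of spikes and Walsh functions

We prove both parts of Theorem 2 together. Choose a subspace $V$ of index $l$ and points $a_0,b_0\in E$ uniformly and independently.

- For part 1, $\Omega$ is the set of spikes and $T=a_0+V$.
- For part 2, $\Omega$ is the set of all $2n$ columns and $T$ is the whole comb.

In both cases a given element lies in $T$ with probability $\tau=1/l$. Put $\omega=\tau\sqrt n$. Then $\omega\ge1$, with equality in part 2.

Let $\Gamma$ be the group of maps that act by $a\mapsto ga+a'$ on spikes and by $b\mapsto g^{-T}b+b'$ on Walsh functions, where $g\in GL_d(\mathbb F_2)$. It acts transitively on the possible values of $T$.

For a tuple $I$ of at most $t$ elements of $\Omega$, with repetitions allowed, let $\xi^I$ be the indicator that all its entries lie in $T$. Put $M(I)=\mathbb E\xi^I$. Let $\rho(I)$ be the largest number of affinely independent spike entries of $I$, plus the same number for its Walsh entries.

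**Lemma 4** *For tuples $I$ of length $j\le t$, we have $M(I)\le C\tau^{\rho(I)}$ and $|\kappa_j(I)|\le C\tau^{\rho(I)}$. Moreover, for $j\ge0$ and $j+h\le t$,*

$$\sum_{I'\in\Omega^h}\tau^{2\rho(I,I')}\le C\,\tau^{2\rho(I)}\,\omega^{2h}.\tag{9}$$

*Proof.* Let $X$ and $Y$ be the spans of the differences of the spike entries and of the Walsh entries. Let $\nu\le2$ be the number of kinds of entry present in $I$. Averaging over $a_0$ and $b_0$ gives

$$M(I)=\tau^\nu\,P(X\subset V\subset Y^\perp).\tag{10}$$

We have $P(X\subset V)\le\tau^{\dim X}$. In part 2, given $X\subset V$, the space $V^\perp$ is a uniform subspace of $X^\perp$ with $\sqrt n$ elements. It contains $Y$ with probability at most $(2^{\dim X}\tau)^{\dim Y}$. Since $\rho(I)=\nu+\dim X+\dim Y$, the bound on $M$ follows.

The bound on $\kappa_j$ follows from the expression of cumulants through moments, because $\rho$ is subadditive.

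An appended entry either raises $\rho$ by one, in at most $2n$ ways, or leaves it unchanged, in at most $2^t$ ways. Since $2n\tau^2+2^t\le C\omega^2$, induction gives (9). ∎

**Lemma 5** *Let $2\le j\le t$, and split the $j$ positions into two nonempty groups, which index rows and columns. Both the covariance matrix $\Sigma(I,I')=\mathrm{cov}(\xi^I,\xi^{I'})$ and the matrix $\kappa_j(I,I')$ have operator norm at most $Cn^{-1/2}\omega^{j-1}=C\tau\omega^{j-2}$.*

*Proof.* At the cost of a factor $2^j$, fix which positions hold spikes $a_1,\dots,a_\alpha$ and which hold Walsh functions $b_1,\dots,b_\beta$.

*Expansion of the moments.* Let $\mathcal E_\alpha$ be the space of even-weight vectors in $\mathbb F_2^\alpha$. Put $L_a=\{\gamma\in\mathcal E_\alpha:\sum_i\gamma_ia_i=0\}$, and define $L_b\subset\mathcal E_\beta$ in the same way. Then $\rho=j-\dim L_a-\dim L_b$.

By (10) and the proof of Lemma 4,
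$$M=1[X\perp Y]\;\vartheta(L_a,L_b),\qquad 0\le\vartheta(L,L')\le C\tau^{j-\dim L-\dim L'},$$
for some function $\vartheta$. Möbius inversion on pairs of subspaces gives $\vartheta(L_a,L_b)=\sum_{L\subset L_a,\,L'\subset L_b}c(L,L')$, where $|c|$ obeys a bound of the same form. Also, $1[X\perp Y]$ is the average of $(-1)^{\sum B_{ik}\,a_i\cdot b_k}$ over $B\in\mathcal E_\alpha\otimes\mathcal E_\beta$. Thus $M$ is a sum of at most $C$ terms $c\Psi$, where
$$\Psi=1[L\subset L_a]\;1[L'\subset L_b]\;(-1)^{\sum B_{ik}\,a_i\cdot b_k},$$
$$|c|\le C\tau^{j-e},\qquad e=\dim L+\dim L'.$$
Each $\Psi$ is $\Gamma$-invariant and has Frobenius norm $n^{(j-e)/2}$.

*Singular values of $\Psi$.* The formula for $\Psi$ factors over the $d$ binary coordinates. So, as a matrix, $\Psi=\psi^{\otimes d}$, where
$$\psi(r,s)=1_{\mathcal N}(r,s)\,(-1)^{q_1(r)+q_2(s)+r^TB's}$$
for a linear subspace $\mathcal N\subset\mathbb F_2^j$, quadratic forms $q_1,q_2$ and a matrix $B'$.

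Every nonzero row of $\psi$ is supported on a coset of $\mathcal N_0=\{s:(0,s)\in\mathcal N\}$. Two nonzero rows $r,r'$ agree up to sign if $(r+r',0)\in\mathcal N$ and $(r+r')^TB'$ vanishes on $\mathcal N_0$. Otherwise they are orthogonal. This condition is linear in $r+r'$, so the classes of proportional rows all have the same size. Hence all nonzero singular values of $\psi$ are equal.

It follows that either $\Psi$ has rank one or $\|\Psi\|_{\rm op}\le n^{-1/2}\|\Psi\|_F$. In the second case,
$$\|c\Psi\|_{\rm op}\le Cn^{-1/2}\omega^{j-e}\le Cn^{-1/2}\omega^{j-1}.$$
The last step holds in part 2 because $\omega=1$. It holds in part 1 because there $e=0$ gives the all-ones matrix, which has rank one.

*The terms of rank one.* If $\Psi=ff'^T$, its invariance shows that $\Gamma$ acts on $f$ by a character $\chi$. The linear maps fix the zero tuple, and $f(0)\ne0$, so $\chi$ is trivial on them. On either group of translations, $\chi$ is a character of $E$ invariant under $GL_d(\mathbb F_2)$, so it is trivial for $d\ge2$. Thus $f$ is invariant.

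Let $\Pi$ be the orthogonal projection that averages functions of the row tuple over $\Gamma$. By transitivity, $\Pi$ maps $(\xi^I)_I$ to $(M(I))_I$ for every value of $T$. Therefore $\Sigma=(\mathrm{Id}-\Pi)M$. The contraction $\mathrm{Id}-\Pi$ annihilates all terms of rank one, and the bound for $\Sigma$ follows.

*Cumulants.* Express $\kappa_j$ as a combination of products of moments. Replace each moment that involves both groups by $M(J,J')=M(J)M(J')+\Sigma(J,J')$. The terms without a factor $\Sigma$ sum to the cumulant obtained by using independent copies of $T$ for the two groups, which is zero.

Every other term is a Kronecker product of moment vectors and at least one covariance matrix. By Lemma 4, a moment vector of order $h$ has Euclidean norm at most $C\omega^h$. A covariance matrix of total order $h$ has norm at most $Cn^{-1/2}\omega^{h-1}$. Multiplying these bounds proves the lemma. ∎

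*Proof of Theorem 2.* Put
$$\eta_0=\tau\,\omega^{t-2}p^{-(t+1)/2}=\frac1{\Lambda\sqrt p}\le n^{-\delta}.$$
First, $\|\bar\kappa_1\|=\tau/p\le\eta_0$. Now let $2\le j\le t$ and $k=|P\cap Q|$.

If $k\le1$, every slice of $\kappa_j$ is a submatrix of one of the matrices in Lemma 5. By (5) and (6),
$$\|\bar\kappa_j\|_{P,Q}\le Cp^{-(j+k)/2}\,\tau\,\omega^{j-2}\le C\eta_0.$$

If $k\ge2$, a nonzero slice of $\kappa_j^\circ$ has two distinct fixed entries, so its fixed part has $\rho\ge2$. By Lemma 4 its Frobenius norm is at most $C\tau^2\omega^{j-2}$. Hence
$$\|\bar\kappa_j\|_{P,Q}\le Cp^{-t}\tau^2\omega^{t-2}\le C\eta_0^2.$$

Thus $\eta\le Cn^{-\delta}\le|\Omega|^{-\delta/2}$ for large $n$. Theorem 3 gives a $(t,p)$-independent set $T\cup S'$, which always contains $T$. ∎

## 6 Concluding remarks

For spikes and Walsh functions, no fixed order of independence gives the nearly linear recovery guarantee known for fully random sources. The comb that limits worst-case recovery can be present in every sample while all marginals of order $t$ are exactly those of independent sources. For even $t$, the expected number of active sources at which this becomes possible lies between $n^{1-1/t}$ and $n^{1-1/(t+1)}$, up to factors $n^{o(1)}$. In the setting of Corollary 1, part 2, the exponent is determined exactly, and the $l^1$-norm solution attains it.

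Three questions remain open. First, Theorems 1 and 2 differ by a factor $\sqrt p$ in $\Lambda$, which matters when $p$ is polynomially small, and for odd $t$ our positive result uses only order $t-1$. Second, when all $2n$ sources are jointly $t$-wise independent, Corollary 1 excludes only dependencies of size $O(\sqrt n)$, so larger obstructions might defeat $(P_1)$ at a lower density. Third, our constants depend on $t$, and we have not treated orders of independence that grow with $n$.
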